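# How Many Updates Does a Modern Hopfield Network Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous modern Hopfield network repeats the attention update until the state moves by at most a tolerance $\epsilon$. The known bound on the number of updates that holds for all memories is $O(\epsilon^{-2})$. We determine how far it can be improved. Let the patterns lie in a ball of radius $R$, measure $\epsilon$ in units of $R$, and fix $B=\beta R^2$, where $\beta$ is the inverse temperature. If $k<B<k+1$ for an integer $k\ge2$, then the worst-case number of updates over all dimensions, numbers of patterns and queries is
$$\Theta\big(\epsilon^{-1}\ln^{k-2}(1/\epsilon)\big),$$
with constants that depend only on $B$. Thus the general bound improves almost quadratically, and each unit of $B$ costs exactly one logarithmic factor. At integers $B\ge3$ our upper and lower bounds differ by one such factor. For $B<2$ the exponent of $1/\epsilon$ is below one. The improvement needs a bound on $B$: with $\beta=1$ and patterns of norm $K\sqrt d$ in dimension $d$, for any $K>1$, the $O(\epsilon^{-2})$ bound is attained up to a factor $O(\ln^2(1/\epsilon))$ at a tolerance that is exponentially small in $d$.

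## 1 Introduction

Hopfield networks recall a memory by descending an energy (Hopfield, 1982). Polynomial and exponential interaction functions raise their storage capacity (Krotov & Hopfield, 2016; Demircigil et al., 2017). Ramsauer et al. (2021) gave a version with continuous states whose update is transformer attention. They proved that one update suffices near a well separated pattern. For arbitrary patterns, their Theorem 2 says that the step lengths tend to zero, but gives no rate. Their Hopfield layer relies on this property, since it can iterate until the step length falls below a threshold (their Section A.6.2). We ask how long this can take.

Their Lemma A3 answers the question in one case. If $m_{\max}$ is the largest distance of a pattern from the mean and $\beta m_{\max}^2<1$, then the update is a contraction and $O(\ln(1/\epsilon))$ updates suffice. Such a network has a single fixed point. We show that the same parameter still governs the worst case beyond this threshold.

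**Contribution of this work:**
(i) for each fixed $B=\beta R^2$, a bound on the number of updates that is nearly linear in $1/\epsilon$ and independent of the dimension and the number of patterns;
(ii) networks that attain this bound up to a constant factor for each non-integer $B>2$;
(iii) networks that nearly attain the quadratic bound when $B$ is of order $\ln(1/\epsilon)$.

The update is an instance of the concave-convex procedure (Yuille & Rangarajan, 2003). This procedure needs $O(\epsilon^{-2})$ steps, and the order is exact for general differences of convex functions (Abbaszadehpeivasti et al., 2021). Villatoro (2026, Corollary 3.3) states the corresponding rate for the Hopfield energy. It is the best earlier rate we know that holds uniformly over memories. The update is also a weighted Gaussian mean shift. Mean shift converges linearly at a nondegenerate mode (Carreira-Perpiñán, 2007), and the Łojasiewicz inequality gives finite path length and asymptotic rates in general (Yamasaki & Tanaka, 2023; see also Josz, 2023). The constants in these results depend on the data. Our lower bound shows that for $B>3$ they cannot be made uniform to give $O(1/\epsilon)$.

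Our proofs build on several known ideas. The upper bound is a quantitative Sard theorem in the sense of Yomdin (1983). It selects a curve that meets almost every level set, like the talweg of D'Acunto & Kurdyka (2021). Their length bound for polynomials of degree $D$ has order $D^{d-1}$. The new point here is that the exponent $d-1$ can be replaced by $k-2$ for Hopfield energies. One step adapts the volume contraction argument behind Bendixson's criterion (Li & Muldowney, 1993). The lower bounds use the valley of Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban & Overton, 2012; Jarre, 2013). The work there is to realize a valley of logarithmic degree with patterns of bounded norm.

## 2 Worst-Case Number of Updates

**Update rule and stopping time.** Let $X=(x_1,\dots,x_N)$ contain patterns $x_i\in\mathbb R^d$, and let $M=\max_i\|x_i\|$. From a query $\xi^0$ the network computes
$$\xi^{t+1}=f(\xi^t)=X\,\mathrm{softmax}(\beta X^T\xi^t).\tag{1}$$

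**Definition 1 (Number of Updates).** Suppose that the patterns lie in a closed ball of radius $R$ with any center. The *stopping time* is
$$t_\epsilon=\min\{t\ge0:\ \|\xi^{t+1}-\xi^t\|\le\epsilon R\}.$$
We write $T(B,\epsilon)$ for the supremum of $t_\epsilon$ over all $d$, $N$, $X$, $\xi^0$, $\beta$ and $R$ with $\beta R^2=B$.

Both $R=M$ and $R=m_{\max}$ are allowed. The usual descent argument gives $T(B,\epsilon)\le1+4\epsilon^{-2}$ (see Section A.1).

**Upper bound.** The first theorem bounds all long steps of a trajectory, including those after the stopping time.

**Theorem 1 (Dimension-Free Upper Bound).** *Let $k\ge1$ be an integer and $1\le B<k+1$. There are $C,\gamma>0$, depending only on $B$ and $k$, with the following property. For every network with $\beta R^2=B$, every query and every $0<\epsilon\le1/2$,*
$$\#\{t:\ \|\xi^{t+1}-\xi^t\|>\epsilon R\}\ \le\ \begin{cases}C\,\epsilon^{-1+\gamma}&\text{if }k=1,\\ C\,\epsilon^{-1}\ln^{k-2}(1/\epsilon)&\text{if }k\ge2.\end{cases}$$

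The proof is in Section A.2.

**Matching lower bound.** For $k\ge2$ and $k<B<k+1$, neither factor in Theorem 1 can be reduced.

**Theorem 2 (Slow Networks with Bounded Patterns).** *Let $k\ge2$ be an integer, $B>k$, $\beta=1$ and $R=\sqrt B$. There are $C,c>0$, depending only on $B$ and $k$, with the following property. For every sufficiently small $\epsilon$ there are $N\le C\epsilon^{-3}$ distinct patterns of equal norm in dimension $d\le N+1$, with $M\le R$ and $m_{\max}\le R$, and a query such that*
$$t_\epsilon\ \ge\ c\,\epsilon^{-1}\ln^{k-2}(1/\epsilon).$$

The proof is in Section A.3. The table collects the bounds for fixed $B$ as $\epsilon\to0$.

| Range of $B=\beta R^2$ | $T(B,\epsilon)$ |
|---|---|
| $B<1$ | $O(\ln(1/\epsilon))$, by contraction |
| $1\le B<2$ | $\Omega(\epsilon^{-2/3})$ and $O(\epsilon^{-1+\gamma})$ |
| $2<B<3$ | $\Theta(\epsilon^{-1})$ |
| $3<B<4$ | $\Theta(\epsilon^{-1}\ln(1/\epsilon))$ |
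| $k<B<k+1$, $k\ge2$ | $\Theta(\epsilon^{-1}\ln^{k-2}(1/\epsilon))$ |

The lower bound in the second row comes from the patterns $\pm1$ with $\beta=1$. Then $f=\tanh$, and the steps from $\xi^0=1$ have order $t^{-3/2}$.

**Origin of the exponent $k-2$.** The Jacobian of (1) is positive semi-definite with trace at most $B$. If $B<k+1$, at most $k$ directions are slow, whatever $d$ is. The update also shrinks $(k+1)$-dimensional volumes. This excludes a $k$-dimensional manifold of fixed points, even with infinitely many patterns, so slow motion takes place near a set of dimension at most $k-1$. At accuracy $\epsilon$ the energy behaves like a polynomial of degree $D\approx\ln(1/\epsilon)$. A valley of such a polynomial in $k-1$ dimensions has length at most of order $D^{k-2}$, and it is traversed at speed $\epsilon$.

**Growing norms.** The capacity theorem of Ramsauer et al. (2021) uses patterns with norm proportional to $\sqrt d$. In this scaling the quadratic bound is nearly exact.

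**Theorem 3 (Slow Networks with Growing Patterns).** *Let $K>1$ and $\beta=1$. There are $C,c>0$ such that for every sufficiently large even $d$ there are at most $e^{Cd}$ patterns on the sphere of radius $R=K\sqrt d$ in $\mathbb R^d$, and a query, with*
$$t_\epsilon\ \ge\ c\,d\,2^d\qquad\text{for }\ \epsilon=c\,d^{-3/2}2^{-d/2}.$$
*In particular $t_\epsilon=\Omega(\epsilon^{-2}/\ln^2(1/\epsilon))$, while $B=O(\ln(1/\epsilon))$.*

The proof is in Section A.4.

## 3 Consequences for Hopfield Layers

**Multiple updates and pattern normalization.** Consider a Hopfield layer that has a fixed $\beta$ and normalizes its patterns to a fixed norm in the associative space. By Theorem 1, its shortest step among the first $t$ has length $O(t^{-1}\ln^{k-2}t)$ for any $k\ge2$ with $B<k+1$. This holds for every input set of every size. The descent argument gives only $O(t^{-1/2})$.

**Limitations.** The constants in Theorem 1 come from compactness, and we have no estimate for them. The slow networks are worst cases and depend on $\epsilon$. At integers $B\ge3$, Theorems 1 and 2 give the logarithmic exponents $B-2$ and $B-3$. For $1\le B\le2$ we do not determine the exponent of $1/\epsilon$. All results concern the step length, which the layer tests, and not the distance to the limit.

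**Conclusion.** For every fixed non-integer $\beta R^2>2$, the worst-case number of Hopfield updates is now known up to a constant factor. It is nearly linear in $1/\epsilon$, and the power of the logarithm is $\lfloor\beta R^2\rfloor-2$.

## A Appendix

Section A.1 fixes notation and collects elementary facts. Sections A.2, A.3 and A.4 prove Theorems 1, 2 and 3. The letters $C,c$ denote positive constants that may change from line to line. They never depend on $N$, $d$ or the small parameters $\epsilon,\delta,\eta$.

### A.1 Networks as Measures

Let $o$ be the center of the ball. Replace $x_i$ by $x_i'=\sqrt\beta(x_i-o)$ and $\xi$ by $\sqrt\beta(\xi-o)$. Then (1) becomes the update with $\beta=1$ and weights proportional to $\exp(\sqrt\beta\,o\cdot x_i')$ on the patterns. We may therefore assume $\beta=1$ and $R=\sqrt B$, provided that we allow weights.

Let $H=\ell^2$ and $\mathbb B=\{x\in H:\|x\|\le R\}$, with $B\ge1$. For a probability measure $\mu$ on $\mathbb B$ put
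$$Z_\mu(\xi)=\int e^{x\cdot\xi}d\mu(x),\qquad E_\mu(\xi)=\tfrac12\,\xi\cdot\xi-\ln Z_\mu(\xi),\qquad f_\mu=\nabla\ln Z_\mu,\qquad J_\mu=\nabla^2\ln Z_\mu.$$
We drop the index when it is clear. The step at $\xi$ is $f(\xi)-\xi=-\nabla E(\xi)$. For complex arguments the dot product is extended bilinearly.

**Lemma A1 (Basic Properties).**

(a) *$f(H)\subset\mathbb B$, and $J(\xi)$ is positive semi-definite with trace at most $B$.*

(b) *$E(\xi-s\nabla E(\xi))\le E(\xi)-\frac s2\|\nabla E(\xi)\|^2$ for $0\le s\le1$.*

(c) *$-B/2\le E\le3B/2$ on $\mathbb B$.*

(d) *If $t$ consecutive steps have total length $\Lambda>0$ and lower the energy by at most $\Delta$, then $t\ge\Lambda^2/(2\Delta)$.*

*Proof.* The vector $f(\xi)$ and the operator $J(\xi)$ are the mean and the covariance of $e^{x\cdot\xi}d\mu/Z(\xi)$. This gives (a). Hence $\nabla^2E=I-J\preceq I$, which gives (b). Part (c) follows from $|\ln Z(\xi)|\le R\|\xi\|$. Part (d) follows from (b) and the Cauchy–Schwarz inequality. ∎

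By (a)–(c), the squared lengths of the steps with $t\ge1$ sum to at most $4B$. This is the bound $T(B,\epsilon)\le1+4\epsilon^{-2}$.

To return from measures to unweighted patterns we use Maurey's sampling argument (Pisier, 1981).

**Lemma A2 (Sampling).** *Let $\mu$ have no atoms. For every $N$ there are $N$ distinct points of its support whose uniform measure has an energy $\hat E$ with*
$$|\hat E-E_\mu|\le e^{5B}N^{-1/2}\quad\text{and}\quad\|\nabla\hat E-\nabla E_\mu\|\le e^{5B}N^{-1/2}\quad\text{on }\mathbb B.$$

*Proof.* With $\Phi(x)=(x^{\otimes j}/\sqrt{j!})_{j\ge0}$ we have $e^{x\cdot\xi}=\Phi(x)\cdot\Phi(\xi)$ and $\|\Phi(x)\|^2=e^{\|x\|^2}$. The average of $\Phi$ over $N$ independent samples has mean squared error at most $e^B/N$. So some sample of distinct points satisfies
$$|\hat Z(\xi)-Z(\xi)|\le e^{B/2+\|\xi\|^2/2}N^{-1/2}$$
for all complex $\xi$. Since $(R+1)^2\le4B$, Cauchy's estimate bounds $\|\nabla\hat Z-\nabla Z\|$ by $e^{5B/2}N^{-1/2}$ on $\mathbb B$. There we also have $Z,\hat Z\ge e^{-B}$ and $\|f\|\le R$. The claim follows from $1+R\le e^B$. ∎

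### A.2 Upper Bound

Fix an integer $k\ge1$ and $1\le B<k+1$.

#### A.2.1 From Steps to Near-Critical Values

Let $s_\mu(\delta)$ be the outer Lebesgue measure of $\{E_\mu(\xi):\xi\in\mathbb B,\ \|\nabla E_\mu(\xi)\|\le\delta\}$.

**Lemma A3 (Counting).** *At most $8\delta^{-2}s_\mu((1+B)\delta)$ indices $t\ge1$ satisfy $\delta/2<\|\xi^{t+1}-\xi^t\|\le\delta$.*

*Proof.* For such a $t$, the segment from $\xi^t$ to $\xi^{t+1}$ lies in $\mathbb B$. On it $\|\nabla E\|\le(1+B)\delta$, because $\|\nabla^2E\|\le B$. Its image under $E$ contains $[E(\xi^{t+1}),E(\xi^t)]$. By Lemma A1(b), these intervals have disjoint interiors and length at least $\delta^2/8$. ∎

#### A.2.2 Reduction to $k$ Variables

Let $\Pi_j$ project onto the first $j$ coordinates. Let $\mathcal M$ be the set of probability measures on $\mathbb B$ such that
$$\int(x\cdot v)^2d\mu(x)\le B\|v\|^2/j\qquad\text{whenever } j\ge1 \text{ and }\Pi_jv=0.\tag{2}$$
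Every finite network belongs to $\mathcal M$ after a rotation. Indeed, its second moment matrix has trace at most $B$, so the $j$-th largest eigenvalue is at most $B/j$. We give $\mathbb B$ the weak topology and $\mathcal M$ the associated topology of weak convergence of measures. States $\xi$ always carry the norm topology.

**Lemma A4 (Compactness).** *The space $\mathcal M$ is compact and metrizable. If $\nu\to\mu$ in $\mathcal M$, then $Z_\nu\to Z_\mu$ uniformly on bounded sets of complex arguments, together with all derivatives. One norm-compact set $\mathcal C$ contains $f_\mu(\mathbb B)$ for all $\mu\in\mathcal M$.*

*Proof.* The ball is weakly compact and metrizable, so its probability measures form a compact metrizable space. Condition (2) is closed.

The functions $Z_\nu$ converge pointwise and are uniformly Lipschitz on bounded sets. So they converge uniformly on bounded subsets of each finite-dimensional subspace. By (2), $|Z_\nu(\xi)-Z_\nu(\Pi_j\xi)|\le Cj^{-1/2}$ on bounded sets, uniformly in $\nu$. This gives uniform convergence, and Cauchy's estimates give the derivatives.

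For $x,\xi\in\mathbb B$ we have $e^{x\cdot\xi}/Z(\xi)\le e^{2B}$. Thus (2) gives $\|(I-\Pi_j)f_\mu(\xi)\|\le e^{2B}\sqrt{B/j}$ for all $j$. These inequalities define a compact subset of $\mathbb B$. ∎

Next comes a Lyapunov–Schmidt reduction that is uniform in the measure. Fix $\mu\in\mathcal M$ and a fixed point $z$ of $f_\mu$. Split $H=\mathbb R^k\oplus H'$, where $\mathbb R^k$ is spanned by eigenvectors for the $k$ largest eigenvalues of $J_\mu(z)$. Write $\xi=z+(y,w)$.

**Lemma A5 (Reduced Energy).** *For $\nu$ near $\mu$ there are holomorphic maps $h_\nu$ and $V_\nu(y)=E_\nu(z+(y,h_\nu(y)))$ on one fixed ball around $0\in\mathbb C^k$. They are real for real $y$, and $V_\nu\to V_\mu$ uniformly as $\nu\to\mu$. In a fixed neighborhood of $z$ the following hold.*

(a) *The fixed points of $f_\nu$ are the points with $w=h_\nu(y)$ and $\nabla V_\nu(y)=0$.*

(b) *If $\|\nabla E_\nu(\xi)\|\le\delta$, then $\|\nabla V_\nu(y)\|\le C\delta$ and $|E_\nu(\xi)-V_\nu(y)|\le C\delta^2$.*

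*Proof.* On $H'$ the operator $J_\mu(z)$ has norm at most $B/(k+1)<1$. Let $\Pi'$ project onto $H'$. The equation $\nabla_wE_\nu=0$ reads
$$w=\Pi'\big(f_\nu(z+(y,w))-z\big).$$
On a small complex ball around $z$ the function $Z_\mu$ is bounded away from zero. By Lemma A4, for $\nu$ near $\mu$ the right side is a contraction in $w$ there, with a fixed factor $q<1$. If we further restrict $y$ and $\nu$, it maps a fixed closed ball of $w$'s into itself. Its fixed point $h_\nu(y)$ is holomorphic in $y$ and converges uniformly to $h_\mu(y)$.

We have $\nabla V_\nu(y)=\nabla_yE_\nu(z+(y,h_\nu(y)))$, which gives (a). If $\|\nabla_wE_\nu(\xi)\|\le\delta$, then $\|w-h_\nu(y)\|\le\delta/(1-q)$. Since $\|\nabla^2E_\nu\|\le B$ and $\nabla_wE_\nu=0$ on the graph of $h_\nu$, we obtain (b). ∎

The next lemma saves one more dimension.

**Lemma A6 (The Reduced Energy Is Not Flat).** *For every $\mu\in\mathcal M$ and every fixed point $z$, the function $V_\mu$ is not constant.*

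*Proof.* The set $F$ of fixed points is closed in $\mathcal C$, hence compact. Let $\Sigma$ consist of the points that have an open neighborhood in $F$ homeomorphic to $\mathbb R^k$. If $V_\mu$ is constant, then $z\in\Sigma$ by Lemma A5(a). We show that $\Sigma$ is empty.

*• $\Sigma$ is a compact manifold.* Apply Lemma A5 at a point of the closure of $\Sigma$. Near this point the coordinate $y$ is injective on $F$. By invariance of domain, the gradient of the reduced energy vanishes on an open subset of $\mathbb R^k$. By analyticity it vanishes identically. So $F$ is locally the full analytic graph, and the point belongs to $\Sigma$. Thus $\Sigma$ is a compact smooth $k$-manifold without boundary.

*• A projection of $\Sigma$ encloses volume.* Suppose $\Sigma\ne\emptyset$, and let $z_0$ maximize the norm on $\Sigma$. Then $z_0\neq0$, and $z_0$ is orthogonal to the tangent space $\mathcal T$ at $z_0$. Let $\pi$ be the orthogonal projection onto $\mathcal T\oplus\mathbb Rz_0\cong\mathbb R^{k+1}$.

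The function $\xi\cdot z_0$ attains its maximum on $\Sigma$ only at $z_0$, and near $z_0$ the manifold is a graph over $\mathcal T$. Hence, for small $a>0$, the only $\xi\in\Sigma$ with $\pi\xi\in\{sz_0:s\ge1-a\}$ is $z_0$. This intersection is transverse. So $\pi|_\Sigma$ has winding number one modulo two around $(1-a)z_0$, and therefore around all points of a small ball $\Omega\subset\mathbb R^{k+1}$. By homotopy invariance of this number (Guillemin & Pollack, 1974, Chapter 2), the image of every homotopy from a constant map to $\pi|_\Sigma$ contains $\Omega$.

*• The update destroys volume.* Since $f$ fixes $\Sigma$ pointwise, the map
$$(s,\xi)\mapsto\pi f^t(s\xi),\qquad(s,\xi)\in[0,1]\times\Sigma,$$
is such a homotopy for every iterate $f^t$. By Lemma A1(a) and the inequality of arithmetic and geometric means, the product of any $k+1$ eigenvalues of $J$ is at most $\kappa=(B/(k+1))^{k+1}<1$. Thus $f$ multiplies $(k+1)$-dimensional volume elements by at most $\kappa$. The area formula gives $\mathrm{vol}(\Omega)\le C\kappa^t$ for all $t$, a contradiction. ∎

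#### A.2.3 Near-Critical Values of the Reduced Energy

We use these standard facts about semialgebraic sets (Basu et al., 2006):

- quantifier elimination, and the formula for the dimension of generic fibers;
- a set of dimension at most one is a finite union of points and smooth arcs;
- a polynomial has finitely many critical values on a semialgebraic manifold;
- a subset of $\mathbb R^n$ defined by a Boolean formula in the signs of $s$ polynomials of degree at most $D\ge1$ has at most $C(n,s)D^n$ connected components.

Call a polynomial in $y_1,\dots,y_k$ *$i$-thin* if its degree is at most $CD$ and its degree in $y_i$ is at most $C$.

**Lemma A7 (A Curve Through the Levels).** *Let $P,g,q_1,\dots,q_s$ be $i$-thin, with $s\le C$, and let the $q_j$ include $1\pm y_l$ for all $l$. There are arbitrarily small $t_j>0$ such that $A=\{q_j+t_j\ge0\text{ for all }j\}$ contains a finite union $\Gamma$ of points and smooth arcs with these properties. The set $P(A)\setminus P(\Gamma)$ is finite, and*
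$$\int_\Gamma|dy_l|\le CD^{k-2}\quad(l\ne i),\qquad\int_\Gamma|dg|\le CD^k\sup_A|g|.$$

*Proof.* For an index set $I$ let $Y_I=\{q_j+t_j=0,\ j\in I\}$. By Sard's theorem we can choose the $t_j$ so that the gradients $\nabla q_j$, $j\in I$, are independent on $Y_I$ for every $I$. Let $Y_I^\circ\subset Y_I$ be the set where they remain independent after adding $\nabla P$.

The pairs $(y,u)$ with $y\in Y_I^\circ$ and $u\in\mathrm{span}\{\nabla P(y),\nabla q_j(y):j\in I\}$ form a set of dimension at most $(k-|I|)+(|I|+1)=k+1$. For generic $u\in\mathbb R^k$, the fiber $\Gamma_I$ over $u$ therefore has dimension at most one for every $I$. Put $\Gamma=A\cap\bigcup_I\Gamma_I$.

Suppose that $a\in P(A)$ is not a critical value of $P$ on any $Y_I$. This excludes finitely many values. A maximizer of $u\cdot y$ on the compact set $A\cap\{P=a\}$ lies in $\Gamma$, by Lagrange's rule with $I$ the set of active constraints. Hence $a\in P(\Gamma)$.

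The set $\Gamma$ is defined by the constraints and by minors of matrices of gradients. These are at most $C$ polynomials, and all are $i$-thin. Let $l\ne i$. For all but finitely many $a$, the set $\Gamma\cap\{y_l=a\}$ is finite. Project it along $y_i$ to $\mathbb R^{k-2}$. Every fiber has at most $C$ points, since the degrees in $y_i$ are bounded. Now eliminate $y_i$, treating the boundedly many coefficients of its powers as parameters. This describes the image by at most $C$ polynomials of degree at most $CD$. Being finite, the image has at most $CD^{k-2}$ points. Integration over $a$ gives the first bound.

For all but finitely many $a$, the set $\Gamma\cap\{g=a\}$ is finite and has at most $CD^k$ points. Integration gives the second bound. ∎

**Lemma A8 (Quantitative Sard Theorem).** *Let $V_*$ be holomorphic and not constant on a ball around $0\in\mathbb C^k$, real for real arguments, with $\nabla V_*(0)=0$. There are a real neighborhood $U$ of $0$ and $C,\gamma,\delta_0>0$ with the following property. Let $V$ be holomorphic on the ball, real for real arguments, and sufficiently close to $V_*$ in the uniform norm. Let $\delta\le\delta_0$ and $D=\ln(1/\delta)$. Then the image under $V$ of*
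$$A_\delta=\{y\in U:\|\nabla V(y)\|\le\delta\}$$
*is covered by at most $CD^k$ intervals. Their total length is at most $C\delta D^{k-2}$ if $k\ge2$, and at most $C\delta^{1+\gamma}$ if $k=1$.*

*Proof.* Let $m+1\ge2$ be the order of vanishing of $V_*-V_*(0)$ at $0$. After a rotation, its lowest homogeneous part is nonzero on every coordinate axis. We take $U\subset[-1,1]^k$ small, so that $|\partial_1^{m+1}V|\ge c$ on $U$.

*• Thin approximations.* We claim that for every $i$ there is a real $i$-thin polynomial $P_i$ with
$$|\partial^\alpha(V-P_i)|\le\delta^2\quad\text{on }A_\delta,\qquad|\alpha|\le m+1.\tag{3}$$
Write $y=(y_i,y')$. By Rouché's theorem there are fixed $\rho,\rho'>0$ such that, for $\|y'\|_\infty\le\rho'$, the function $\partial_iV(\cdot,y')$ has exactly $m$ zeros in $|y_i|\le\rho$. We can also arrange that these zeros lie in $|y_i|\le\rho/2$, and that $|\partial_iV|\ge c$ on $|y_i|=\rho$.

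Let $W$ be the monic polynomial in $y_i$ with these zeros. Its coefficients are bounded and holomorphic in $y'$. On the circle $|W|\ge(\rho/2)^m$, and inside it $|W|\le C|\partial_iV|$ by the maximum principle. Weierstrass division by $W^{m+4}$ gives $V=W^{m+4}S+S_0$, where
$$S(y)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{V(\zeta,y')\,d\zeta}{W(\zeta,y')^{m+4}(\zeta-y_i)}.$$
By Cauchy's formula, $S_0$ is a polynomial in $y_i$ of degree below $m(m+4)$ with uniformly bounded holomorphic coefficients.

Take $U$ inside the polydisc with half these radii, for every $i$. On $A_\delta$ we have $|W|\le C\delta$, so the derivatives of $W^{m+4}S$ up to order $m+1$ are $O(\delta^3)$. Truncating the Taylor series of the coefficients of $S_0$ at degree $CD$ adds another error $O(\delta^3)$ to these derivatives. The real part of the resulting polynomial satisfies (3).

*• A cover by boundedly many pieces.* Put $a_j(y)=\max_{|\alpha|=j}|\partial^\alpha V(y)|$ and $\eta_j=\delta^{2^{1-j}}$. On $A_\delta$ we have $a_1\le\eta_1$ and $a_{m+1}\ge c>\eta_{m+1}$. So for each $y\in A_\delta$ there is $1\le j\le m$ such that, with $\eta=\eta_{j+1}$,
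$$a_j(y)\le\eta^2,\qquad a_{j+1}(y)>\eta.$$
Choose $|\alpha|=j$, an index $i$ and a sign with $\pm\partial_i\partial^\alpha V(y)=a_{j+1}(y)$. Set $P=P_i$ and $g=\pm\partial^\alpha P$. By (3), the point $y$ satisfies
$$|y_l|\le1,\quad|\partial_lP|\le2\delta,\quad|g|\le2\eta^2,\quad\partial_ig\ge\eta/2,\quad|\partial_lg|\le2\,\partial_ig\qquad(1\le l\le k).\tag{4}$$
There are at most $C$ systems of the form (4), and each consists of $i$-thin inequalities.

*• The image of one piece.* Apply Lemma A7 to one system, with relaxations so small that the constants $2$ and $1/2$ in (4) become at worst $3$ and $1/3$. The identity $dg=\sum_l\partial_lg\,dy_l$ gives, along $\Gamma$,
$$|dy_i|\le\frac3\eta|dg|+3\sum_{l\ne i}|dy_l|.$$
Hence $\Gamma$ has length at most $CD^k\eta+C(k-1)D^{k-2}$, where $\eta\le\delta^{2^{-m}}$. Since $\|\nabla P\|\le C\delta$ on $\Gamma$, the measure of $P(A)$ is at most $C\delta$ times this length. Moreover $P(A)$ is a union of at most $CD^k$ intervals.

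By (3), the intervals from all pieces cover $V(A_\delta)$ after each is enlarged by $\delta^2$ on both sides. This proves the lemma with $\gamma=2^{-m-1}$. ∎

#### A.2.4 Proof of Theorem 1

Put $b(\delta)=\delta\ln^{k-2}(1/\delta)$ if $k\ge2$, and $b(\delta)=\delta^{1+\gamma}$ if $k=1$. We decrease $\gamma$ finitely many times below.

Fix $\mu\in\mathcal M$ and a fixed point $z$ of $f_\mu$. Lemmas A5, A6 and A8 give an open neighborhood $U_z$ of $z$ such that, for $\nu$ near $\mu$ and small $\delta$, the set
$$\{E_\nu(\xi):\ \xi\in U_z,\ \|\nabla E_\nu(\xi)\|\le\delta\}$$
has outer measure at most $Cb(\delta)$. Here the error in Lemma A5(b) adds only $C\delta^2\ln^k(1/\delta)$.

Finitely many $U_z$ cover the fixed points of $f_\mu$. For $\nu$ near $\mu$ and small $\delta$, they cover all $\xi\in\mathbb B$ with $\|\nabla E_\nu(\xi)\|\le\delta$. Otherwise there would be $\nu_n\to\mu$ and uncovered points $\xi_n\in\mathbb B$ with $\xi_n-f_{\nu_n}(\xi_n)\to0$. Since $f_{\nu_n}(\xi_n)\in\mathcal C$, a subsequence would converge to an uncovered fixed point of $f_\mu$.

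Thus $s_\nu(\delta)\le Cb(\delta)$ for small $\delta$ on a neighborhood of each $\mu$. By compactness of $\mathcal M$, this holds for all $\nu\in\mathcal M$ and $\delta\le\delta_0$, with constants depending only on $B$ and $k$. For larger $\delta$ we use $s_\nu(\delta)\le2B$.

Steps with $t\ge1$ have length at most $2R$. Apply Lemma A3 with $\delta=2^j\epsilon R$ for all $j\ge1$ with $\delta\le4R$, and add one for the step $t=0$. The sum is at most $C\epsilon^{-2}b(\epsilon)$. ∎

### A.3 Lower Bound with Bounded Patterns

Fix $k\ge2$ and $B>k$. Let $\sigma$ be the uniform probability measure on the sphere $S^{k-1}$. We first construct a sphere of fixed points. Then we perturb the measure so that a long valley forms on this sphere.

#### A.3.1 A Sphere of Fixed Points

The first lemma describes the ordered phase of the classical mean-field $O(k)$ model.

**Lemma A9 (Radial Energy).** *Let $\rho^2>k$ and $e(r)=r^2/2-\ln\int e^{\rho ru_1}d\sigma(u)$. On $[0,\infty)$ the function $e$ has a unique minimizer $r_0$. It satisfies $0<r_0<\rho$, $e''(r_0)>0$, and $e(r)-e(r_0)\ge c(r-r_0)^2$.*

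*Proof.* The function $e$ is even and grows quadratically, and $e''(0)=1-\rho^2/k<0$. So minimizers exist and are positive. Put $p(r)=r-e'(r)$, so that $p<\rho$. The function $Z(\xi)=\int e^{\rho u\cdot\xi}d\sigma$ solves $\Delta Z=\rho^2Z$. This gives
$$p'=\rho^2-p^2-(k-1)p/r.$$
At a critical point $r>0$ we have $p=r$, and hence $e''(r)=r^2-(\rho^2-k)$. If this vanishes, differentiation gives $e'''(r)=2r\neq0$, and $r$ is not a minimizer. So every minimizer lies in $(\sqrt{\rho^2-k},\rho)$. All critical points in this interval are nondegenerate minima, so there is only one. The last inequality follows from uniqueness, nondegeneracy and quadratic growth. ∎

We recall some facts on spherical harmonics (Dai & Xu, 2013). The harmonics of degree $\ell\ge1$ form a space of dimension $N_\ell\le C\ell^{k-2}$. There are $O(k)$-equivariant maps $Y_\ell:S^{k-1}\to\mathbb R^{N_\ell}$ with components in this space such that $Y_1(u)=u$, $\|dY_\ell\|\le C\ell$ and
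$$Y_\ell(u)\cdot Y_\ell(v)=P_\ell(u\cdot v).$$
Here $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$. We need four further properties.

- The vectors of $\mathbb R^{N_\ell}$ fixed by the stabilizer of $v$ are the multiples of $Y_\ell(v)$.
- The $P_\ell(u\cdot v)$ are orthogonal in $L^2(\sigma)$ with squared norm $1/N_\ell$. The leading coefficient of $P_\ell$ is $\lambda_\ell=\prod_{j=1}^{\ell-1}\frac{2j+k-2}{j+k-2}=\Theta(2^\ell\ell^{-(k-2)/2})$.
- A product of $P_\ell$'s is a nonnegative combination of $P_0=1,P_1,P_2,\dots$, since it is positive definite (Schoenberg, 1942).
- (Funk–Hecke) For a harmonic $g$ of degree $\ell$ and continuous $F$, we have $\int g(u)F(u\cdot v)\,d\sigma(u)=g(v)\int P_\ell(u\cdot v)F(u\cdot v)\,d\sigma(u)$.

Fix $\rho>0$ with $k<\rho^2<B$. Identify $H$ with $\bigoplus_{\ell\ge1}\mathbb R^{N_\ell}$, and write $\xi_1\in\mathbb R^k$ for the first block of $\xi$. Define
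$$\phi(u)=(a_\ell Y_\ell(u))_{\ell\ge1},\qquad a_1=\rho,\quad a_\ell=\tau\ell^{-2}\ \ (\ell\ge2).$$
The norm of $\phi(u)$ is constant, and it is below $R$ for small $\tau$. Let $E$ be the energy of the image of $\sigma$ under $\phi$.

The higher blocks are what makes the final bound exact. With $\tau=0$, a perturbation of degree $\ell$ would be damped by a factor $e^{-\Theta(\ell\ln\ell)}$. Part (c) below improves this to $e^{-C\ell}$.

**Lemma A10 (A Sensitive Attractor).** *For every sufficiently small fixed $\tau>0$ there are a $C^1$ map $\psi:S^{k-1}\to\mathbb B$ and $a_0>0$ with these properties.*

(a) *Every $\psi(v)$ is a fixed point, and all have the same energy $E_*$. The first block of $\psi(v)$ is $b_1v$ with $b_1>0$.*

(b) *If $v=\xi_1/\|\xi_1\|$ and $\|\xi-\psi(v)\|\le a_0$, then*
$$E(\xi)-E_*\ge c\|\xi-\psi(v)\|^2,\qquad\|\nabla E(\xi)\|\ge c\|\xi-\psi(v)\|.$$

(c) *There are numbers $m_\ell\ge e^{-C\ell}$ such that every harmonic $g$ of degree $\ell\ge0$ satisfies*
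$$\frac{\int g(u)\,e^{\phi(u)\cdot\psi(v)}d\sigma(u)}{\int e^{\phi(u)\cdot\psi(v)}d\sigma(u)}=m_\ell\,g(v).$$

*Proof.* *• Existence.* Let $H_v=\{\xi:\xi_1\in\mathbb Rv\}$. For $\tau=0$ the energy is $e(\|\xi_1\|)+\frac12\sum_{\ell\ge2}\|\xi_\ell\|^2$. By Lemma A9, it is strongly convex on a ball of some radius $2a_0$ around $r_0v$ in $H_v$. As $\tau\to0$, the energy converges to this function in $C^2$ on bounded sets. So for small $\tau$ it is strongly convex on the same ball. It has a unique minimizer $\psi(v)$ there, which tends to $r_0v$ as $\tau\to0$. We take $\tau$ so small that $\|\psi(v)-r_0v\|<\min(a_0,r_0)$.

By uniqueness, $\psi$ is equivariant. Hence $\psi(v)=(b_\ell Y_\ell(v))_\ell$ with $b_1>0$, and the energy of $\psi(v)$ is constant. The gradient at $\psi(v)$ is orthogonal to $H_v$ and is fixed by the stabilizer of $v$, so it vanishes. Thus (a) holds, and strong convexity gives (b).

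*• Positivity.* Consider a state $(b_\ell Y_\ell(v))_\ell$ with arbitrary square-summable $b$. By the Funk–Hecke formula, the update acts on $b$ as
$$b_\ell\mapsto a_\ell m_\ell(b),\qquad m_\ell(b)=\frac{\int P_\ell\,e^{h}\,d\sigma}{\int e^{h}\,d\sigma},\qquad h=\sum_{j\ge1}a_jb_jP_j,$$
where all polynomials are evaluated at $u\cdot v$. If all $b_j\ge0$, then every term in the expansion of $e^h$ contributes nonnegatively to $m_\ell(b)$.

On the states of this form in the ball above, strong convexity gives $0\preceq J\preceq(1-c)I$ along the subspace. So the iterates from $r_0v$ converge to $\psi(v)$, whose coefficients are therefore nonnegative. At this fixed point $b_\ell=a_\ell m_\ell$ with $0\le m_\ell\le1$ and $m_1>0$. As $\sum\ell^2a_\ell^2<\infty$, the map $\psi$ is $C^1$. The identity in (c) is the Funk–Hecke formula, with $m_0=1$.

*• Lower bound on $m_\ell$.* For $\ell\ge2$ let $i=\lfloor\ell/2\rfloor$ and $j=\lceil\ell/2\rceil$. Keep one term of $h^2/2$ in the expansion of $e^h$. Comparing leading coefficients gives $\int P_iP_jP_\ell\,d\sigma=\lambda_i\lambda_j/(\lambda_\ell N_\ell)$. Therefore
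$$m_\ell\ \ge\ \tfrac12e^{-B}a_i^2a_j^2\,\frac{\lambda_i\lambda_j}{\lambda_\ell N_\ell}\,m_im_j\ \ge\ \ell^{-C}m_im_j.$$
We have $\sqrt i+\sqrt j\ge\frac43\sqrt\ell$. Choose $C_2$ with $C\ln\ell\le C_2\sqrt\ell/3$ for all $\ell$, and put $C_1=C_2-\ln m_1$. Induction gives $-\ln m_\ell\le C_1\ell-C_2\sqrt\ell$. ∎

We fix such a $\tau$ from now on.

#### A.3.2 A Long Valley

Put $n=k-1$. For $v\in S^{k-1}$ put $y_j=4\sqrt n\,v_j$, $1\le j\le n$. Let $\chi_L$ be the Chebyshev polynomial with $\chi_L(\cos\theta)=\cos L\theta$. Define
$$Q(v)=L^{n-1}\Big(-y_1+L^{20n}\sum_{j=1}^{n-1}\big(y_{j+1}-\chi_L(y_j)\big)^2\Big).$$
This polynomial has degree at most $2L$, and $|Q|\le e^{CL}$ on the sphere. We write $\nabla_S$ for the gradient on the sphere.

**Lemma A11 (Valley).** *Let $L$ be large. If $Q(v)\le1/4$ and $y_1\le1/2$, then*
$$|y_n-\chi_{L^{n-1}}(y_1)|\le1/L\qquad\text{and}\qquad\|\nabla_SQ(v)\|\ge c,$$
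*where $c$ does not depend on $L$.*

*Proof.* The assumptions give $y_1\ge-1/4$ and $|y_{j+1}-\chi_L(y_j)|\le L^{-10n}$. On $|s|\le1+L^{-2}$ we have $|\chi_L|\le3$. Markov's inequality gives $|\chi_L'|\le CL^2$ and $|\chi_L''|\le CL^4$ there. Induction on $j$ now yields
$$|y_j-\chi_{L^{j-1}}(y_1)|\le CL^{-8n}.$$
This proves the first claim. It also gives $|y_j|\le2$, so $v_k^2\ge3/4$. Hence $y$ is a local coordinate system on the sphere with bounded distortion.

Define $w\in\mathbb R^n$ by $w_1=1$ and $w_{j+1}=\chi_L'(y_j)w_j$. The derivative along $w$ of every $y_{j+1}-\chi_L(y_j)$ is zero. So the derivative of $Q$ along $w$ is $-L^{n-1}$. By the chain rule and the bounds above, $w_j$ differs from $\chi'_{L^{j-1}}(y_1)$ by at most $CL^{2n+4-8n}\le1$. Since $|y_1|\le1/2$, we have $|\chi'_{L^{j-1}}(y_1)|\le2L^{j-1}$. Thus $\|w\|\le CL^{n-1}$, which proves the second claim. ∎

#### A.3.3 Proof of Theorem 2

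*• The network.* Expand $Q=\sum_{\ell\le2L}Q_\ell$ into spherical harmonics, and put $g=\sum_\ell Q_\ell/m_\ell$. We have $\|Q_\ell\|_\infty\le N_\ell\|Q\|_\infty$, with $N_0=1$. So Lemma A10(c) gives $\|g\|_\infty\le e^{CL}$. For small $\eta>0$ choose $L=\lfloor c\ln(1/\eta)\rfloor$ such that $\|g\|_\infty\le\eta^{-0.1}$. Define
$$G(\xi)=\frac{\int g(u)\,e^{\phi(u)\cdot\xi}\,d\sigma(u)}{\int e^{\phi(u)\cdot\xi}\,d\sigma(u)}.$$
Then $G(\psi(v))=Q(v)$. Since $\phi$ is bounded, $G$ and its first two derivatives are $O(\eta^{-0.1})$, and the third derivative of $E$ is $O(1)$.

Normalize the positive measure $(1-\eta g)\sigma$ and take its image under $\phi$. Its energy is $E-\ln(1-\eta G)$ plus a constant. Apply Lemma A2 with $N=\lceil\eta^{-3}\rceil$. After the constant is dropped, the energy of the resulting network satisfies
$$\hat E=E+\eta G+O(\eta^{1.5})\qquad\text{in }C^1(\mathbb B).\tag{5}$$
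The patterns have a common norm, which is a fixed number below $R$. Their mean is $-\nabla\hat E(0)=O(\eta^{0.9})$, because $\int\phi\,d\sigma=0$. So $M\le R$ and $m_{\max}\le R$.

Choose $v^0$ with $y_j=\chi_{L^{j-1}}(0)$ for all $j$, so that $Q(v^0)=0$. The query is $\xi^0=\psi(v^0)$. Together with the patterns it spans a space of dimension at most $N+1$. Let $\xi^t$ be the iterates of this network, let $v^t=\xi_1^t/\|\xi_1^t\|$, and let $y^t$ be the coordinates of $v^t$.

*• The iterates stay in the valley.* Energy descent and (5) give
$$E(\xi^t)-E_*+\eta G(\xi^t)\le C\eta^{1.5}.\tag{6}$$
Suppose that $\|\xi^t-\psi(v^t)\|\le a_0$. By (6) and Lemma A10(b), this distance is in fact $O(\eta^{0.45})$. By (5), the step $\|\nabla\hat E(\xi^t)\|$ is then $O(\eta^{0.45})$. Hence $v^{t+1}$ is defined, $\|v^{t+1}-v^t\|=O(\eta^{0.45})$, and $\|\xi^{t+1}-\psi(v^{t+1})\|\le a_0$. By induction these estimates hold for all $t$, with uniform constants.

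It follows that $G(\xi^t)=Q(v^t)+O(\eta^{0.35})$ and $E(\xi^t)\ge E_*$. So (6) gives $Q(v^t)\le1/4$ for all $t$.

*• The steps are not short.* Suppose that $y_1^t\le1/2$ and $\|\nabla\hat E(\xi^t)\|\le\eta$. By (5) and Lemma A10(b), $\|\xi^t-\psi(v^t)\|=O(\eta^{0.9})$. Let $\omega$ be the derivative of $\psi$ at $v^t$ in the unit direction of $\nabla_SQ(v^t)$. Then $\|\omega\|\le C$. Differentiating $\nabla E\circ\psi=0$ gives $\nabla^2E(\psi(v^t))\,\omega=0$. Therefore
$$\nabla E(\xi^t)\cdot\omega=O(\eta^{1.8}),\qquad\nabla G(\xi^t)\cdot\omega=\|\nabla_SQ(v^t)\|+O(\eta^{0.8}).$$
By (5) and Lemma A11, $\nabla\hat E(\xi^t)\cdot\omega\ge c\eta$. We conclude that, for some $c_1>0$,
$$\|\xi^{t+1}-\xi^t\|\ge c_1\eta\qquad\text{whenever }y_1^t\le1/2.\tag{7}$$
The energy is bounded below, so there is a first time $t_*$ with $y_1^{t_*}>1/2$.

*• The path is long.* We claim that the first $t_*$ steps have total length at least $cL^{n-1}$. The coordinates $y$ are Lipschitz functions of $\xi$ along the trajectory, so it suffices to bound the variation of $y_n$ from below. For $n=1$ it is at least $1/2$.

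For $n\ge2$, the polynomial $\chi_{L^{n-1}}$ takes the values $\pm1$ alternately at $\Omega(L^{n-1})$ points of $(0,1/4)$. The sequence $y_1^t$ starts at $0$. When it first passes one of these points, it overshoots by $O(\eta^{0.45})=o(L^{-n})$. By Lemma A11, the values $y_n^t$ at these times are alternately $\pm1+o(1)$. This proves the claim.

*• Counting.* Since $y_1^{t_*}\le1$, we have $Q(v^{t_*})\ge-L^{n-1}$. So the first $t_*$ steps lower $\hat E$ by at most $2\eta L^{n-1}$. Lemma A1(d) gives
$$t_*\ \ge\ cL^{n-1}/\eta\ \ge\ c\,\eta^{-1}\ln^{k-2}(1/\eta).$$
Take $\eta=2\epsilon R/c_1$. Then (7) gives $t_\epsilon\ge t_*$. ∎

### A.4 Lower Bound with Growing Patterns

*Proof of Theorem 3.* Write $d=2n$, $\mathbb R^d=\mathbb C^n$ and $\rho=K\sqrt2$. Then $\rho^2>2$ and $R=\rho\sqrt n$. Let $e$ and $r_0$ be given by Lemma A9 with $k=2$. Let $b>0$ be a small constant, chosen below, and put $\eta=b^2/n$.

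*• The network.* Draw $x=\rho(e^{\mathrm i\varphi_1},\dots,e^{\mathrm i\varphi_n})$ with density
$$1+\eta\Big(b\cos\varphi_1+\sum_{j<n}\cos(\varphi_{j+1}-2\varphi_j)\Big)$$
with respect to the uniform measure on the torus. Write $\xi_j=r_je^{\mathrm i\theta_j}$ and $\alpha_j=\theta_{j+1}-2\theta_j$. The energy is $E=\sum_je(r_j)-\ln(1+\eta G)$, where
$$G=bA_1(r_1)\cos\theta_1+\sum_{j<n}A_1(r_{j+1})A_2(r_j)\cos\alpha_j.$$
Here $A_l(r)=I_l(\rho r)/I_0(\rho r)$ is a ratio of modified Bessel functions. It is Lipschitz and lies in $(0,1)$ for $r>0$. By Lemma A2, some $N\le e^{Cn}$ patterns have an energy $\hat E$ within $8^{-n}$ of $E$ on $\mathbb B$, in value and in gradient.

The query has $r_j=r_0$ and $\theta_j=2^{j-1}\pi/2$. Let $G^0$ be its value of $G$, so that $0\le\eta G^0\le1$. By Lemma A1(b), the polygonal path through the iterates lies in $\{\xi\in\mathbb B:\hat E(\xi)\le\hat E(\xi^0)\}$.

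*• The sublevel set is a narrow tube.* Put $S^2=\sum_j(r_j-r_0)^2$. Until $b$ is fixed, constants do not depend on $b$. On the sublevel set, Lemma A9 and the concavity of the logarithm give
$$cS^2\le\eta(G-G^0)+O(8^{-n}).$$
Replacing each $r_j$ in $G$ by $r_0$ gives
$$G-G^0\le C\sqrt n\,S+bA_1(r_0)\cos\theta_1-A_1(r_0)A_2(r_0)\sum_{j<n}(1-\cos\alpha_j).\tag{8}$$
We combine the two inequalities and use $C\sqrt n\,S\le cS^2/(2\eta)+C'b^2$. For large $n$ we obtain
$$\frac{cS^2}{2\eta}+A_1(r_0)A_2(r_0)\sum_{j<n}(1-\cos\alpha_j)\ \le\ bA_1(r_0)\cos\theta_1+Cb^2.\tag{9}$$
Fix $b$ so small that (9) forces $|r_j-r_0|\le r_0/2$, $\cos\theta_1\ge-1/2$, and $|\alpha_j|\le1/10$ modulo $2\pi$. By (9) we also have $\sqrt n\,S\le C$, so $G-G^0\le C$ by (8). Hence the trajectory lowers $\hat E$ by at most $C/n$ in total.

*• The steps are not short.* The vector field $\sum_j2^{j-1}\partial/\partial\theta_j$ has norm at most $C2^n$ on the tube. It preserves every $r_j$ and every $\alpha_j$. The derivative of $E$ along it is
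$$\frac{\eta\,bA_1(r_1)\sin\theta_1}{1+\eta G}.$$
So $\|\nabla\hat E\|\ge c\,2^{-n}/n$ on the tube as long as $\cos\theta_1\le1/2$. Therefore there is a first time $t_*$ with $\cos\theta_1>1/2$, and all earlier steps have length at least $c\,2^{-n}/n$.

*• The path is long.* Lift the angles continuously along the polygonal path. The $\alpha_j$ start at $0$, so they stay in $[-1/10,1/10]$. Thus
$$|\theta_n-2^{n-1}\theta_1|=\Big|\sum_{j<n}2^{n-1-j}\alpha_j\Big|\le2^{n-1}/10.$$
By time $t_*$ the angle $\theta_1$ has changed by at least $\pi/6$. So $\theta_n$ has changed by at least $(\pi/6-1/10)2^{n-1}$. Since $r_n\ge r_0/2$, the path has length at least $c\,2^n$.

Lemma A1(d) gives $t_*\ge c\,n\,4^n$. Dividing the lower bound on the steps by $R=\rho\sqrt n$ shows that $t_\epsilon\ge t_*$ for $\epsilon=c\,d^{-3/2}2^{-d/2}$ with $c$ small. ∎
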